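\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,esint,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{op}[theo]{Open question}
\numberwithin{equation}{section}

\begin{document}

\title{A boundary layer obstruction to the small-time null-controllability of a one-dimensional nonlocal heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $\partial_t y-\Delta y=g(y)+b\fint_\Omega y+h1_\omega$, $b\neq0$, with Dirichlet conditions and data of any size. Since the localized control can prescribe the mean of the state, the nonlocal term is a second control, acting on the whole domain. We ask whether anything can still prevent fast null-controllability. On an interval, with $\omega$ away from one endpoint, and for convex $g$ satisfying $g(0)=0$ and a curvature condition at infinity, we prove that small-time global null-controllability fails if and only if $g'$ lies above an affine function. In that case, every Lipschitz datum which is not constant between that endpoint and $\omega$ needs a positive time. For $g(y)=|y|^p$, $p>1$, the minimal time is therefore zero if $p\neq2$, and we show that it is positive and finite if $p=2$. The obstruction is produced by the Dirichlet boundary layer and disappears under Neumann conditions.
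\end{abstract}

{\small\tableofcontents}

\section{Introduction}

\subsection{Motivation}

Hern\'andez-Santamar\'ia and Le Balc'h \cite{HSLB21} proved the small-time local null-controllability of heat equations whose reaction term $f(y,\fint_\Omega y)$ depends on the spatial mean of the state, for a class of nonlinearities $f$. Semilinear shadow systems are treated in \cite{HSPG23}, and other integral terms in \cite{FCLZ16,BHS19,Oli26}. In these works the nonlocal term is a perturbation which has to be absorbed.

For large data it plays another role. Without it, a superlinear reaction may shield a region from the control, by blow-up \cite{FCZ00} or by absorption \cite{AT02}. See \cite{LB20,LB26,Crit26,LW26} for recent progress on the local equation. The mean cannot be shielded in this way, because any mass stored in the control region is felt everywhere at once. This suggests the following question: \emph{when the reaction sees the mean, is there any obstruction left to fast null-controllability?} We show that there is one, that it sits at the boundary, and that among the powers $|y|^p$ it selects exactly the square.

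\subsection{Problem formulation and main results}

Let $\Omega\subset\R^N$ be a bounded connected open set of class $C^2$ and let $\omega\subset\Omega$ be open and nonempty. Throughout, $b\in\R$ and $g\in C^1(\R)$ satisfies $g(0)=0$. With $\fint_\Omega=|\Omega|^{-1}\int_\Omega$, the equation is
\begin{equation}\label{eq:main}
\begin{cases}
\partial_t y-\Delta y=g(y)+b\fint_\Omega y+h1_\omega&\text{in }(0,T)\times\Omega,\\
y=0&\text{on }(0,T)\times\partial\Omega,\\
y(0,\cdot)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
Data and controls are bounded functions. A \emph{solution} is a bounded weak solution on the whole of $[0,T]$, in $C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))$. It is unique when it exists.

Let $T_{\min}(y_0)\in[0,+\infty]$ be the infimum of the times $T$ for which some control gives a solution with $y(T,\cdot)=0$, and put
\[
T_{\min}=\sup\{T_{\min}(y_0)\,;\ y_0\in L^\infty(\Omega)\}.
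\]
Since $0$ is an equilibrium, $T_{\min}=0$ means small-time global null-controllability.

The obstruction concerns the following class of nonlinearities:
\begin{equation}\label{eq:class}
\begin{cases}
g\text{ is convex, and of class $C^2$ outside a bounded set},\\
\liminf_{|s|\to\infty}|s|^{\nu}g''(s)>0\ \text{ for some }\nu\in[0,1),\\
\text{if $\nu>0$, then }g'(s)=o(|s|)\text{ as }s\to-\infty.
\end{cases}
\end{equation}
It contains all uniformly convex $C^2$ functions. We say that $G:\R\to\R$ \emph{has an affine minorant} if $G(s)\geq\alpha+\beta s$ on $\R$ for some $\alpha,\beta\in\R$. Here is our main result.

\begin{theo}\label{th:obstruction}
Let $\Omega=(0,L)$ and $\omega\subset(\ell,L)$ with $0<\ell<L$. Assume that $g$ satisfies \eqref{eq:class} and that $g'$ has an affine minorant. If $y_0\in L^\infty(\Omega)$ is Lipschitz and not constant on $(0,\ell)$, then there is $T_0>0$ such that $T_{\min}(y_0)\geq T_0$ for every $b\in\R$.
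\end{theo}

The second result is softer. It shows that both the affine minorant and the Dirichlet condition are needed, and it holds in any dimension, without convexity. For $R>0$, set
\[
G_R(s)=\max_{|w|\leq R}g'(s+w).
\]

\begin{theo}\label{th:converse}
Let $N\geq1$ and $b\neq0$.
\begin{itemize}
\item[(i)] If none of the functions $G_R$ has an affine minorant, then $T_{\min}=0$.
\item[(ii)] If none of the functions $G_R$ is bounded below, then $T_{\min}=0$ for the problem with homogeneous Neumann conditions.
\end{itemize}
\end{theo}

Together, the two theorems give a characterization. We write $s_\pm=\max(\pm s,0)$.

\begin{cor}\label{cor:iff}
Let $\Omega=(0,L)$, $\omega\subset(\ell,L)$ with $0<\ell<L$, and $b\neq0$.
\begin{itemize}
\item[(i)] Let $g$ satisfy \eqref{eq:class}. Then $T_{\min}=0$ if and only if $g'$ has no affine minorant. Under Neumann conditions, $T_{\min}=0$ in both cases.
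\item[(ii)] Let $g(s)=s_+^p+s_-^q$ with $p,q>1$. Then $0<T_{\min}<+\infty$ if $q\leq2\leq p$, and $T_{\min}=0$ otherwise.
\end{itemize}
In particular, for $g(s)=|s|^p$, $p>1$, equation \eqref{eq:main} is small-time globally null-controllable if and only if $p\neq2$.
\end{cor}

\begin{rmk}
A few examples help to read Corollary \ref{cor:iff}.
\begin{itemize}
\item The criterion is not a growth condition. For $g(s)=As_+^2+Bs_-^2$ with $A,B>0$, we have $T_{\min}=0$ if and only if $B>A$.
\item Changing $y$ into $-y$ gives the concave case. Thus $T_{\min}>0$ for the Fisher--KPP term $s-s^2$, whereas $T_{\min}=0$ for the Allen--Cahn term $s-s^3$, by Theorem \ref{th:converse}.
\item The obstruction is not a blow-up phenomenon, since it affects arbitrarily small data. It does not contradict local null-controllability, because $T_0$ depends on $y_0$.
\item Some strict convexity is needed. A linear $g$ has a constant derivative, and the linear equation is null-controllable in any time \cite{HSLB21}.
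\end{itemize}
\end{rmk}

\subsection{Strategy of the proof and bibliographical comments}

We compare \eqref{eq:main} with the local equation
\begin{equation}\label{eq:two}
\begin{cases}
\partial_t z-\Delta z=g(z)+v(t)+k1_\omega&\text{in }(0,T)\times\Omega,\\
z=0&\text{on }(0,T)\times\partial\Omega,\\
z(0,\cdot)=z_0&\text{in }\Omega,
\end{cases}
\end{equation}
which has two independent controls, $v\in L^\infty(0,T)$ and $k\in L^\infty((0,T)\times\omega)$. Every trajectory of \eqref{eq:main} is a trajectory of \eqref{eq:two}, and we prove the obstruction for this more powerful system.

A scalar control which is constant in space was used for the Burgers equation by Chapouly \cite{Cha09}. With an uncontrolled Dirichlet endpoint it creates a boundary layer. Marbach \cite{Mar14} proved that small-time global null-controllability survives this layer, and Robin \cite{Rob23} extended his result to generalized Burgers equations. See \cite{CMS20} for the Navier--Stokes equations with slip conditions. These are the closest works, and Theorem \ref{th:obstruction} goes in the opposite direction. The localized estimates which give non-controllability when $v=0$, as in \cite{FCZ00,AT02}, do not apply, since nothing bounds $v$.

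The mechanism can be seen on a formal computation. On the half-line, let $z$ be close, away from $x=0$, to a solution $a$ of $a'=g(a)+v$. By convexity, the first moment $P=\int_0^\infty x(z-a)\,dx$ of the boundary layer satisfies $P'\geq g'(a)P-a$. If $g'(s)\geq\beta s$ with $\beta>0$, the region $P>1/\beta$ is therefore invariant, whatever $v$ is. The actual proof has three parts.
\begin{itemize}
\item We build a corrected average $Y(t)$ of $z$ which is a \emph{strict} supersolution of $a'=g(a)+v$, for all controls. This refines Kaplan's method \cite{Kap63}.
\item The strictness gives a lower bound on $W=(z-a)/(Y-a)$ which does not depend on the controls. The barrier is of Keller--Osserman type \cite{Kel57,Oss57}.
\item There is no such barrier from above, since $W$ may have spikes of any height. We bound $W$ by a convex combination of its own average and of its mirror image in a moving point. The idea of comparing a solution with its reflection comes from the moving plane method \cite{GNN79}, and the weighted reflection is the classical method of images. The resulting inequality is false when $z=0$.
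\end{itemize}

For Theorem \ref{th:converse}, we remove $v$ by an algebraic correction inside $\omega$, in the spirit of the fictitious control method \cite{CL14}. Fast oscillations of $v$ then produce a strong damping. This is the relaxation idea of Agrachev and Sarychev \cite{AS05}, which was developed for heat equations in \cite{Ner21,DPU24}.

\section{Obstruction for the equation with two controls}

In this section $\Omega$, $\omega$ and $g$ are as in Theorem \ref{th:obstruction}. That theorem follows from the next statement, applied with $v=b\fint_\Omega y$ and $k=h$.

\begin{prop}\label{prop:obstruction}
Let $z_0\in L^\infty(0,L)$ be Lipschitz and not constant on $(0,\ell)$. There is $T_0>0$ such that, for all $T\in(0,T_0]$ and all controls $v$ and $k$, no solution of \eqref{eq:two} satisfies $z(T,\cdot)=0$ on $(0,\ell)$.
\end{prop}

\subsection{Preliminaries on the nonlinearity}

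Put $\mathcal B(s,\xi)=g(s+\xi)-g(s)-g'(s)\xi\geq0$. Besides convexity, we only use the following Young inequality, proved in Appendix \ref{app}.

\begin{lem}\label{lem:young}
There are $\alpha\in\R$, $\beta>0$, $C_0>0$ and an integer $m\geq2$ such that $S(s):=g'(s)-\alpha-\beta s\geq1$ on $\R$ and
\begin{equation}\label{eq:young}
\mu|\xi|\leq\mathcal B(s,\xi)+C_0\,\mu^m S(s)^\nu\qquad\text{for all }s,\xi\in\R,\ \mu\geq1.
\end{equation}
\end{lem}

For $g(s)=s^2$ one can take $\alpha=-1$, $\beta=m=2$, $C_0=1$ and $\nu=0$.

\subsection{A strict supersolution created by the boundary}

A function $\rho_0\in C^\infty([0,\ell])$ is called \emph{admissible} if it is positive on $(0,\ell)$, has integral $1$, is equal to $\kappa_0x$ near $0$ for some $\kappa_0>0$, and is a multiple of $(\ell-x)^{2m}$ near $\ell$.

\begin{lem}\label{lem:lock}
Let $\rho_0$ be admissible and $\gamma>0$. There are $T_\gamma>0$ and a smooth function $\rho$ on $[0,T_\gamma]\times[0,\ell]$, with $\rho(0,\cdot)=\rho_0$ and $\kappa(t):=\partial_x\rho(t,0)>0$, which have the following property. For every $T\leq T_\gamma$ and every solution of \eqref{eq:two}, the function
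\begin{equation}\label{eq:Y}
Y(t)=\int_0^\ell z(t,x)\rho(t,x)\,dx-\frac{\kappa(t)}{\beta}
\end{equation}
is such that $Y-\int_0^tv\in C^1([0,T])$ and
\begin{equation}\label{eq:lock}
Y'\geq g(Y)+v+\gamma S(Y)^\nu\qquad\text{a.e. in }(0,T).
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1. Choice of the density.} The integral $J=\int_0^\ell(1+|\rho_0''|/\rho_0)^m\rho_0$ is finite by admissibility. As $\nu<1$, we can fix $\Gamma>0$ such that
\begin{equation}\label{eq:Gamma}
\frac{\Gamma-|\alpha|\kappa_0}{\beta}+\frac{\kappa_0}{2\beta}\,\sigma\geq\big(C_0(J+1)+\gamma\big)\sigma^\nu\qquad\text{for all }\sigma\geq1.
\end{equation}
Take $\chi\in C^\infty([0,\infty))$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$, with $\int_0^1x\chi(x)\,dx=0$. Choose $\delta\in(0,\ell)$ so small that $\rho_0=\kappa_0x$ on $[0,\delta]$ and
\[
\big(2+2\Gamma\norm{\chi}_\infty/\kappa_0\big)^m\kappa_0\delta^2\leq1.
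\]
Define
\[
\rho(t,x)=\rho_0(x)-\Gamma t\,x\,\chi(x/\delta).
\]
Then $\int_0^\ell\rho\,dx=1$ and $\kappa(t)=\kappa_0-\Gamma t$. The second derivative of $x\chi(x/\delta)$ vanishes near $0$. Hence, if $T_\gamma$ is small, we have on $[0,T_\gamma]\times[0,\delta]$
\[
\frac{\kappa_0x}{2}\leq\rho\leq2\kappa_0x,\qquad|\rho_{xx}|\leq\rho,\qquad|\rho_t|\leq\frac{2\Gamma\norm{\chi}_\infty}{\kappa_0}\,\rho.
\]
In particular $\kappa_0/2\leq\kappa\leq\kappa_0$. Put $\mu=1+|\rho_t+\rho_{xx}|/\rho$. Splitting the first integral below at $x=\delta$, we obtain
\begin{equation}\label{eq:rho}
\int_0^\ell\mu^m\rho\,dx\leq J+1,\qquad\int_0^\ell(\rho_t+\rho_{xx})\,dx=-\kappa.
\end{equation}

\emph{Step 2. The differential inequality.} Extended by zero, $\rho(t,\cdot)$ belongs to $H^2\cap H^1_0(0,L)$ and vanishes on $\omega$. We use it as a test function. Since $z(t,0)=0$,
\[
Y'=\frac\Gamma\beta+v+\int_0^\ell z\,(\rho_t+\rho_{xx})+\int_0^\ell g(z)\rho .
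\]
All the terms on the right except $v$ are continuous in $t$. By \eqref{eq:rho} and $\int_0^\ell(z-Y)\rho=\kappa/\beta$,
\begin{align*}
\int_0^\ell z\,(\rho_t+\rho_{xx})&=-\kappa Y+\int_0^\ell(z-Y)(\rho_t+\rho_{xx}),\\
\int_0^\ell g(z)\rho&=g(Y)+\frac\kappa\beta\,g'(Y)+\int_0^\ell\mathcal B(Y,z-Y)\rho .
\end{align*}
The terms containing $\kappa$ add up to $\frac\kappa\beta(S(Y)+\alpha)$. Therefore
\[
Y'\geq g(Y)+v+\frac{\Gamma+\alpha\kappa}{\beta}+\frac\kappa\beta S(Y)+\int_0^\ell\big(\mathcal B(Y,z-Y)-\mu|z-Y|\big)\rho .
\]
By \eqref{eq:young} and \eqref{eq:rho}, the last integral is at least $-C_0(J+1)S(Y)^\nu$. We conclude with \eqref{eq:Gamma} for $\sigma=S(Y)$.
\end{proof}

\subsection{A reflection estimate for convex reaction terms}

The point of the next lemma is that its constants do not depend on the size of the reaction term. We fix
\[
\eps=e^{-40},\qquad\eta(x)=\frac{\pi}{40}\cos\frac{\pi x}{20}.
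\]
The function $\eta$ is a probability density on $[-10,10]$, and $\eta\geq1/50$ on $[-8,8]$.

\begin{lem}\label{lem:mirror}
Let $0<T\leq1/100$. Let $F$ and $\partial_wF$ be continuous on $[0,T]\times\R$, with $F(t,\cdot)$ convex, $F(t,0)=0$ and $F(t,1)\leq0$. Let $W$ be continuous on $[0,T]\times[-10,10]$, of class $C^{1,2}$ for $t>0$, and such that
\[
W_t-W_{xx}=F(t,W),\qquad W\geq-\eps.
\]
Assume that $|W(0,\cdot)|\leq\eps$ and that $W(0,\cdot)$ is $\eps$-Lipschitz. Then
\begin{equation}\label{eq:mirror}
W(t,x)<\frac1{16}\Big(1+\int_{-10}^{10}W(t,\xi)\eta(\xi)\,d\xi\Big)\qquad\text{for }0\leq t\leq T,\ |x|\leq1.
\end{equation}
\end{lem}

\begin{proof}
By convexity and $F(t,0)=0$,
\begin{equation}\label{eq:sub}
F(t,c_1w_1+c_2w_2)\leq c_1F(t,w_1)+c_2F(t,w_2)\quad\text{if }c_1,c_2\geq0,\ c_1+c_2\leq1.
\end{equation}

\emph{Step 1. A spatially constant supersolution.} Put
\[
\overline W(t)=\int_{-10}^{10}W\eta,\qquad M(t)=\frac{e^t}{4}\big(1+\overline W(t)\big)\geq\frac18 .
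\]
Since $1+W\geq0$, two integrations by parts give $\int W_{xx}\eta\geq-(\pi/20)^2(1+\overline W)$. By Jensen's inequality, $\overline W'\geq F(t,\overline W)-(1+\overline W)$. Using $F(t,1)\leq0$ and \eqref{eq:sub} with $c_1=c_2=e^t/4$, we get
\begin{equation}\label{eq:M}
M'\geq\frac{e^t}{4}F(t,\overline W)\geq F(t,M).
\end{equation}

We shall prove that $W<M/8$ on $[0,T]\times[-1,1]$, which implies \eqref{eq:mirror}. This is true at $t=0$. If it fails, there are a first time $t_*>0$ and $x_*\in[-1,1]$ such that
\begin{equation}\label{eq:touch}
W(t_*,x_*)=M(t_*)/8,\qquad W\leq M/8\ \text{ on }[0,t_*]\times[-1,1].
\end{equation}
The hypotheses and $M$ are invariant under $x\mapsto-x$, so we may assume that $x_*\in[0,1]$.

\emph{Step 2. The reflected barrier.} Fix $\lambda_0\in[3,4]$ and let $\lambda(t)=\lambda_0-7t\in[2,4]$. On the trapezoid
\[
\mathcal T=\{0\leq t\leq t_*,\ -1\leq x\leq\lambda(t)\},
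\]
define
\[
E(t,x)=e^{-7(\lambda(t)-x)}\in(0,1],\qquad(\mathcal Ru)(t,x)=E(t,x)\,u(t,2\lambda(t)-x).
\]
The reflected point $x^\lambda=2\lambda(t)-x$ lies in $[2,9]$. From $E_t=E_{xx}=49E$, $E_x=7E$ and $\lambda'=-7$, we see that $\mathcal R$ commutes with $\partial_t-\partial_x^2$.

The function $K=\frac16e^{49t-7(x+1)}$ solves the heat equation, and $\mathcal RK=E^3K$. Hence $(1-E^3)K$ solves it too. Moreover $K\leq1/3$ on $\mathcal T$, so that
\[
0\leq(1-E^3)K\leq1-E .
\]
Set
\[
U=\mathcal RW+(1-E^3)K\,M .
\]
By \eqref{eq:M} and \eqref{eq:sub},
\[
U_t-U_{xx}\geq E\,F\big(t,W(t,x^\lambda)\big)+(1-E^3)K\,F(t,M)\geq F(t,U).
\]

\emph{Step 3. Comparison.} We check that $W\leq U$ on the parabolic boundary of $\mathcal T$.
\begin{itemize}
\item At $x=\lambda(t)$, we have $E=1$ and $U=W$.
\item At $x=-1$, we have $(1-E^3)K\geq1/7$. Thus $U\geq M/7-\eps\geq M/8\geq W$ by \eqref{eq:touch}.
\item At $t=0$, let $d=\lambda_0-x$. Since $7dE\leq1-E$,
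\[
W-\mathcal RW=(1-E)W(0,x)+E\big(W(0,x)-W(0,x^\lambda)\big)\leq\eps(1-E)+2\eps dE\leq2\eps(1-E).
\]
On the other hand, $(1-E^3)KM\geq(1-E)e^{-35}/48\geq2\eps(1-E)$.
\end{itemize}
The comparison principle gives $W\leq U$ in $\mathcal T$.

\emph{Step 4. Averaging over the mirrors.} At $(t_*,x_*)$, both $E$ and $K$ are at most $e^{-7}$. Hence, for every $\lambda_0\in[3,4]$,
\[
W(t_*,x_*)\leq e^{-7}\Big(1+W(t_*,2\lambda_0-14t_*-x_*)+M(t_*)\Big).
\]
We integrate in $\lambda_0$. The reflected point stays in $[-8,8]$, where $50\eta\geq1$, and $1+W\geq0$. Therefore
\[
W(t_*,x_*)\leq e^{-7}\Big(25\big(1+\overline W(t_*)\big)+M(t_*)\Big)\leq101\,e^{-7}M(t_*)<\frac{M(t_*)}{8}.
\]
This contradicts \eqref{eq:touch}.
\end{proof}

\subsection{Proof of the obstruction}

\begin{proof}[Proof of Proposition \ref{prop:obstruction}]
\emph{Step 1. Choice of the parameters.} Pick $x_0,x_1\in(0,\ell)$ with $z_0(x_0)<z_0(x_1)$. There is an admissible $\rho_0$ such that
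\[
D_0:=\int_0^\ell z_0\rho_0-\frac{\kappa_0}{\beta}-z_0(x_0)>0 .
\]
Indeed, it suffices to take $\rho_0=(1-\sigma)\rho_1+\sigma\rho_2$, where $\rho_1\in C_c^\infty(0,\ell)$ is a probability density concentrated near $x_1$, $\rho_2$ is admissible, and $\sigma>0$ is small.

Let $L_0$ be the Lipschitz constant of $z_0$ on $(0,\ell)$. Choose $r>0$ such that $I=(x_0-20r,x_0+20r)$ has its closure in $(0,\ell)$ and
\begin{equation}\label{eq:r}
20rL_0\leq\eps\,(3/4)^{2m}D_0 .
\end{equation}
On $I$, define
\[
\theta(x)=\eps\Big(\frac{300r^2}{400r^2-(x-x_0)^2}\Big)^{2m}.
\]
This function is convex and at least $\eps(3/4)^{2m}$, and it is at most $\eps$ for $|x-x_0|\leq10r$. If $d$ denotes the distance to $\partial I$, then $\theta$ is comparable to $d^{-2m}$ and $\theta''/\theta=O(d^{-2})$. So there is $C_1>0$ with
\begin{equation}\label{eq:theta}
C_0\,(1+\theta''/\theta)^m\leq C_1\theta\qquad\text{in }I.
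\end{equation}
Since $\nu<1$, the number
\begin{equation}\label{eq:gamma}
\gamma=C_1+\sup_{D>0}\big(C_1(\beta D)^\nu-D\big)
\end{equation}
is finite, and $\gamma\geq C_1$. We apply Lemma \ref{lem:lock} with $\rho_0$ and $\gamma$, and we set $T_0=\min(T_\gamma,r^2/100)$. None of these choices involves the controls.

\emph{Step 2. Normalization.} Let $z$ be a solution of \eqref{eq:two} with $T\leq T_0$, and let $Y$ be given by \eqref{eq:Y}. Let $a$ be the maximal solution of
\[
a'=g(a)+v,\qquad a(0)=z_0(x_0).
\]
The gap $D=Y-a$ is of class $C^1$, satisfies $D(0)=D_0>0$ and, by \eqref{eq:lock},
\begin{equation}\label{eq:D}
D'\geq g(a+D)-g(a)+\gamma S(Y)^\nu .
\end{equation}
At a first zero of $D$ we would have $D'>0$, which is impossible. Thus $a<Y$, and $a$ is bounded above. It is also bounded below, because $g(s)\geq g'(0)s$. Consequently $a$ exists on $[0,T]$, and $D>0$ there.

The function $z-\int_0^tv$ solves the heat equation in $(0,T)\times(0,\ell)$ with the bounded source $g(z)$. By interior H\"older and Schauder estimates, it is of class $C^{1,2}$ on $(0,T]\times(0,\ell)$. It is continuous up to $t=0$, because $z_0$ is continuous on $(0,\ell)$. The same regularity then holds for
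\[
W=\frac{z-a}{D},
\]
which solves $W_t-W_{xx}=F(t,W)$ with
\[
F(t,w)=\frac{g(a+Dw)-g(a)-D'w}{D}.
\]
The functions $F$ and $\partial_wF$ are continuous, $F(t,\cdot)$ is convex, $F(t,0)=0$, and $F(t,1)<0$ by \eqref{eq:D}.

\emph{Step 3. Lower bound.} We claim that $-\theta$ is a subsolution in $I$, that is, $F(t,-\theta)\geq\theta''$. By \eqref{eq:D} and convexity, $D'\geq g'(a)D+\gamma S(Y)^\nu$, so
\[
D\,F(t,-\theta)\geq\mathcal B(a,-D\theta)+\gamma\,\theta\,S(Y)^\nu .
\]
We use \eqref{eq:young} with $\mu=1+\theta''/\theta$, and then \eqref{eq:theta}:
\[
\mathcal B(a,-D\theta)\geq D\theta''+D\theta-C_1\theta\,S(a)^\nu .
\]
As $g'(a)\leq g'(Y)$, we have $S(a)\leq S(Y)+\beta D$, and hence $S(a)^\nu\leq S(Y)^\nu+(\beta D)^\nu$. Altogether,
\[
D\big(F(t,-\theta)-\theta''\big)\geq\theta\Big((\gamma-C_1)S(Y)^\nu+D-C_1(\beta D)^\nu\Big)\geq0
\]
by \eqref{eq:gamma} and $S\geq1$. This proves the claim.

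By \eqref{eq:r}, $|W(0,\cdot)|\leq\eps(3/4)^{2m}\leq\theta$ in $I$. Moreover $W$ is bounded, while $\theta\to+\infty$ at $\partial I$. The comparison principle on large compact subintervals of $I$ gives $W\geq-\theta$. In particular,
\[
W\geq-\eps\qquad\text{on }[0,T]\times[x_0-10r,x_0+10r].
\]

\emph{Step 4. Conclusion.} The function $(t,x)\mapsto W(r^2t,x_0+rx)$ satisfies the assumptions of Lemma \ref{lem:mirror} on $[0,T/r^2]$, with the reaction term $r^2F(r^2t,w)$. Indeed, its initial Lipschitz constant is at most $rL_0/D_0\leq\eps$.

Suppose that $z(T,\cdot)=0$ on $(0,\ell)$. Then $Y(T)=-\kappa(T)/\beta$, and $W(T,\cdot)$ is equal to the constant
\[
A=-\frac{a(T)}{D(T)}=1+\frac{\kappa(T)}{\beta D(T)}>1 .
\]
But \eqref{eq:mirror} gives $A<(1+A)/16$, a contradiction.
\end{proof}

\section{Global null-controllability of the nonlocal equation}

In this section $N\geq1$ and $b\neq0$. Unless we specify it, the boundary condition in \eqref{eq:main} and \eqref{eq:two} is either the Dirichlet or the Neumann one, and $e^{t\Delta}$ is the corresponding semigroup.

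\subsection{Prescribing the mean}

We need the classical local result for the equation without nonlocal term. It rests on \cite{FI96}; see \cite{FCZ00,AT02} for Dirichlet conditions and \cite[Theorem 1.3]{LB20} for Neumann conditions.

\begin{lem}\label{lem:local}
For every $T>0$ there is $\delta(T)>0$ such that, if $\norm{z_0}_\infty\leq\delta(T)$, then for some $k\in L^\infty((0,T)\times\omega)$ system \eqref{eq:two} with $v=0$ has a solution satisfying $z(T,\cdot)=0$.
\end{lem}

\begin{prop}\label{prop:mean}
Let $T_1,T_2>0$. Assume that, for every $z_0\in L^\infty(\Omega)$, there is $v\in L^\infty(0,T_1)$ such that \eqref{eq:two} with $k=0$ has a solution on $[0,T_1]$ with $\norm{z(T_1)}_\infty<\delta(T_2)$. Then $T_{\min}\leq T_1+T_2$.
\end{prop}

\begin{proof}
After an arbitrarily short free evolution of \eqref{eq:main}, we may assume that $y_0\in W^{2,N+3}(\Omega)$ and that $y_0$ satisfies the boundary condition. Let $v$ be given by the assumption for $z_0=y_0$. By Duhamel's formula and Gronwall's lemma, a small change of $v$ in $L^1(0,T_1)$ preserves existence and changes $z$ little in the uniform norm. So we may assume that $v$ is Lipschitz, with $v(0)=b\fint_\Omega y_0$ and $v(T_1)=0$.

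On $[T_1,T]$, where $T=T_1+T_2$, take $v=0$ and the control $k$ of Lemma \ref{lem:local}. Then $z(T)=0$. By maximal regularity in $L^{N+3}$, $\nabla z$ is continuous on $[0,T]\times\overline\Omega$. Integrating the equation over $\Omega$, we see that $t\mapsto\fint_\Omega z$ is Lipschitz. Hence so is
\[
\psi=\frac vb-\fint_\Omega z,
\]
and $\psi(0)=\psi(T)=0$. Choose $\varphi\in C_c^\infty(\omega)$ with $\fint_\Omega\varphi=1$, and put $y=z+\psi\varphi$. Then $b\fint_\Omega y=v$, and $y=z$ outside the support of $\varphi$. Thus $y$ solves \eqref{eq:main} with the bounded control
\[
h=k+\psi'\varphi-\psi\Delta\varphi+g(z)-g(y),
\]
and $y(0)=y_0$, $y(T)=0$.
\end{proof}

\subsection{Damping by fast oscillations}

\begin{proof}[Proof of Theorem \ref{th:converse}]
We check the assumption of Proposition \ref{prop:mean} for arbitrary $T_1,T_2>0$. Let $t_1=T_1/2$ and $R>\norm{z_0}_\infty$. Fix $\Lambda>0$ so large that the solutions of $\partial_tw-\Delta w=g(w)$ with data of norm at most $Re^{-\Lambda t_1}$ exist up to time $t_1$, with final norm less than $\delta(T_2)$.

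\emph{Step 1. The profile.} We claim that there is $\zeta\in C_c^\infty(0,1)$ such that
\begin{equation}\label{eq:zeta}
\int_0^1G_R(\zeta(\sigma))\,d\sigma<-\Lambda,\qquad\text{and, in case (i),}\quad\int_0^1\zeta=0 .
\end{equation}
By dominated convergence, it is enough to find a step function with these properties. In case (ii), a constant will do. In case (i), suppose that every step function with zero mean and two values $s_1<0<s_2$ fails. This means that
\[
\frac{G_R(s_1)+\Lambda}{s_1}\leq\frac{G_R(s_2)+\Lambda}{s_2}\qquad\text{for all }s_1<0<s_2 .
\]
A number $\beta$ separating the two sides gives $G_R(s)\geq-\Lambda+\beta s$ on $\R$, which is excluded.

Put $\bar g(w)=\int_0^1g(w+\zeta(\sigma))\,d\sigma$, so that $\bar g'\leq-\Lambda$ on $[-R,R]$. Let $w$ be the solution, with $w(0)=z_0$ and the given boundary condition, of
\[
\partial_tw-\Delta w=
\begin{cases}
\bar g(w)-\bar g(0),&0<t<t_1,\\
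g(w),&t_1<t<T_1.
\end{cases}
\]
By comparison, $|w|\leq Re^{-\Lambda t}$ on $[0,t_1]$. So $w$ exists on $[0,T_1]$ and $\norm{w(T_1)}_\infty<\delta(T_2)$.

\emph{Step 2. The boundary layer.} Extend $\zeta$ periodically. Set $\zeta_n(t)=\zeta(nt/t_1)$ for $t\leq t_1$ and $\zeta_n(t)=0$ afterwards. With $\mathcal Df(t)=\int_0^te^{(t-s)\Delta}f(s)\,ds$, write
\[
u_n:=\mathcal D\zeta_n'=\zeta_n-e_n .
\]
In the Neumann case, $e_n=0$. In the Dirichlet case, $e_n$ solves the heat equation with zero initial value and boundary value $\zeta_n$, so $|e_n|\leq\norm{\zeta}_\infty$. Its primitive $\int_0^te_n$ solves the heat equation with zero initial value and boundary value $\int_0^t\zeta_n$. By \eqref{eq:zeta} and the maximum principle, this primitive is $O(1/n)$. Interior derivative estimates then give $e_n\to0$ locally uniformly in $[0,T_1]\times\Omega$. In particular $e_n(t_1)\to0$ in $L^2(\Omega)$, and
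\begin{equation}\label{eq:un}
u_n(T_1)=-e^{t_1\Delta}e_n(t_1)\to0\qquad\text{in }L^\infty(\Omega).
\end{equation}

\emph{Step 3. Passage to the limit.} Let $c=\bar g(0)1_{(0,t_1)}$. By Step 2 and periodic averaging, the bounded sequence
\[
f_n=g(w+u_n)-c-(\partial_tw-\Delta w)
\]
tends to $0$ weakly-$*$ in $L^\infty((0,T_1)\times\Omega)$. The operator $\mathcal D$ is compact from $L^{N+3}((0,T_1)\times\Omega)$ to $C([0,T_1]\times\overline\Omega)$. Hence $\mathcal Df_n\to0$ uniformly.

Let $z_n$ be the maximal solution of \eqref{eq:two} with $v=\zeta_n'-c$ and $k=0$. The remainder $d_n=z_n-w-u_n$ satisfies
\[
d_n=\mathcal D\big(g(w+u_n+d_n)-g(w+u_n)\big)+\mathcal Df_n .
\]
As long as $|d_n|\leq1$, Gronwall's lemma gives $|d_n|\leq C\norm{\mathcal Df_n}_\infty$, with $C$ independent of $n$. For large $n$, $z_n$ therefore exists on $[0,T_1]$, and $d_n\to0$ uniformly. With \eqref{eq:un}, we get $\norm{z_n(T_1)}_\infty<\delta(T_2)$ for large $n$.
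\end{proof}

\subsection{Proof of the characterization}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
If $g$ is convex, then $G_R(s)=g'(s+R)$, which has an affine minorant exactly when $g'$ has one. Under \eqref{eq:class}, $g'(s)\to-\infty$ as $s\to-\infty$. So (i) follows from Theorems \ref{th:obstruction} and \ref{th:converse}.

Let $g(s)=s_+^p+s_-^q$. An affine minorant of $g'(s)=ps_+^{p-1}-qs_-^{q-1}$ must have a positive slope, and this forces $q\leq2\leq p$. Outside this range, Theorem \ref{th:converse} gives $T_{\min}=0$. In this range, $g'(s)-2s$ is bounded below and \eqref{eq:class} holds with $\nu=2-q$, so $T_{\min}>0$.

It remains to prove that $T_{\min}$ is finite. Let $R=\norm{z_0}_\infty$, $k=0$, and $v=-R-R^p$ on $(0,1)$. On this interval, $-R+vt$ is a subsolution of \eqref{eq:two} and $R(1-t)e^{t\Delta}1$ is a supersolution. Hence $z$ exists on $[0,1]$ and $z(1)\leq0$. Taking $v=0$ afterwards, we obtain
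\[
-\big((q-1)(t-1)\big)^{-1/(q-1)}\leq z(t)\leq0\qquad\text{for }t>1.
\]
So Proposition \ref{prop:mean} applies with $T_2=1$ and a time $T_1$ independent of $z_0$.
\end{proof}

\section{Comments and open questions}

\subsection{Other nonlocal terms}

Proposition \ref{prop:obstruction} allows any bounded $v$. Theorem \ref{th:obstruction} thus holds, with the same $T_0$, when $b\fint_\Omega y$ is replaced by any continuous function of the mean, or by $-\fint_\Omega g(y)$. It also holds for the Dirichlet version of the shadow system of \cite{HSLB21},
\[
\partial_tu-\partial_x^2u=g(u)+b\,\xi(t)+h1_\omega,\qquad\tau\xi'=\fint_\Omega u-\xi,
\]
uniformly in $\tau>0$. The reaction-diffusion system of \cite{HSLB21} is not covered, because its second component is not constant in space.

\subsection{Higher dimensions}

We have proved the obstruction only on an interval. The difficulty in higher dimension lies in Lemma \ref{lem:mirror}: a mirror is then a piece of hyperplane, and we have no bound on $W$ near its edge.

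\begin{op}
Let $N\geq2$, $\overline\omega\subset\Omega$, $b\neq0$ and $g(s)=s^2$. Is $T_{\min}$ positive for \eqref{eq:main}?
\end{op}

By Theorem \ref{th:converse}, $T_{\min}=0$ for every other power $|s|^p$, $p>1$.

\subsection{Form of the nonlinearity}

The lower bound on $W$ uses the superlinear growth of $g$ at $-\infty$. This excludes $e^s-1$ and $s_+^2$, whose derivatives have affine minorants with positive slope.

\begin{op}
In the setting of Corollary \ref{cor:iff}, is $T_{\min}$ positive for these two nonlinearities?
\end{op}

\appendix

\section{Proof of the Young inequality}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:young}]
By \eqref{eq:class}, there are $c,s_0>0$ with $g''(s)\geq c|s|^{-\nu}$ for $|s|\geq s_0$. In particular $g'(s)\to-\infty$ as $s\to-\infty$, so the given affine minorant of $g'$ has a slope $\beta_0>0$.

If $\nu=0$, take $\beta=\beta_0$ and $\alpha$ so negative that $S\geq1$. If $\nu>0$, take $\beta=\beta_0/2$. Then $g'(s)-\beta s\geq\beta s-C$ for $s\geq0$, and $g'(s)-\beta s\sim\beta|s|$ as $s\to-\infty$. So $S(s)\geq1+\beta|s|/2$ for a suitable $\alpha$. In both cases,
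\begin{equation}\label{eq:slack}
(1+|s|)^\nu\leq C\,S(s)^\nu .
\end{equation}

Suppose that $|\xi|\geq8s_0$. The part of the segment from $s$ to $s+\xi/2$ which lies outside $[-s_0,s_0]$ has length at least $|\xi|/4$. Since $g'$ is nondecreasing,
\[
\mathcal B(s,\xi)\geq\frac{|\xi|}{2}\,\big|g'(s+\xi/2)-g'(s)\big|\geq\frac c8\,\xi^2\,(|s|+|\xi|)^{-\nu}.
\]
Consequently, if $\mu|\xi|>\mathcal B(s,\xi)$, then either $|\xi|<8s_0$ or $|\xi|\leq8c^{-1}\mu(|s|+|\xi|)^\nu$. Distinguishing $|\xi|\leq|s|$ from $|\xi|>|s|$, we find in all cases
\[
|\xi|\leq C\mu^{1/(1-\nu)}(1+|s|)^\nu .
\]
Together with \eqref{eq:slack} and $\mathcal B\geq0$, this gives \eqref{eq:young} for any integer $m\geq1+1/(1-\nu)$.
\end{proof}

{\small
\begin{thebibliography}{HSLB21}

\bibitem[AS05]{AS05} A.~Agrachev and A.~Sarychev. Navier--Stokes equations: controllability by means of low modes forcing. \emph{J. Math. Fluid Mech.} 7 (2005).

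\bibitem[AT02]{AT02} S.~Ani\c{t}a and D.~Tataru. Null controllability for the dissipative semilinear heat equation. \emph{Appl. Math. Optim.} 46 (2002).

\bibitem[BHS19]{BHS19} U.~Biccari and V.~Hern\'andez-Santamar\'ia. Null controllability of linear and semilinear nonlocal heat equations with an additive integral kernel. \emph{SIAM J. Control Optim.} 57 (2019).

\bibitem[Cha09]{Cha09} M.~Chapouly. Global controllability of nonviscous and viscous Burgers-type equations. \emph{SIAM J. Control Optim.} 48 (2009).

\bibitem[CL14]{CL14} J.-M.~Coron and P.~Lissy. Local null controllability of the three-dimensional Navier--Stokes system with a distributed control having two vanishing components. \emph{Invent. Math.} 198 (2014).

\bibitem[CMS20]{CMS20} J.-M.~Coron, F.~Marbach and F.~Sueur. Small-time global exact controllability of the Navier--Stokes equation with Navier slip-with-friction boundary conditions. \emph{J. Eur. Math. Soc.} 22 (2020).

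\bibitem[DPU24]{DPU24} A.~Duca, E.~Pozzoli and C.~Urbani. On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories. arXiv:2407.10521.

\bibitem[FCLZ16]{FCLZ16} E.~Fern\'andez-Cara, Q.~L\"u and E.~Zuazua. Null controllability of linear heat and wave equations with nonlocal spatial terms. \emph{SIAM J. Control Optim.} 54 (2016).

\bibitem[FCZ00]{FCZ00} E.~Fern\'andez-Cara and E.~Zuazua. Null and approximate controllability for weakly blowing up semilinear heat equations. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 17 (2000).

\bibitem[FI96]{FI96} A.~Fursikov and O.~Imanuvilov. \emph{Controllability of Evolution Equations}. Lecture Notes Series 34, Seoul National University, 1996.

\bibitem[GNN79]{GNN79} B.~Gidas, W.-M.~Ni and L.~Nirenberg. Symmetry and related properties via the maximum principle. \emph{Comm. Math. Phys.} 68 (1979).

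\bibitem[HSLB21]{HSLB21} V.~Hern\'andez-Santamar\'ia and K.~Le~Balc'h. Local null-controllability of a nonlocal semilinear heat equation. \emph{Appl. Math. Optim.} 84 (2021). arXiv:1912.08710.

\bibitem[HSPG23]{HSPG23} V.~Hern\'andez-Santamar\'ia and A.~Pe\~na-Garc\'ia. Controllability of some semilinear shadow reaction-diffusion systems. arXiv:2305.03094.

\bibitem[Kap63]{Kap63} S.~Kaplan. On the growth of solutions of quasi-linear parabolic equations. \emph{Comm. Pure Appl. Math.} 16 (1963).

\bibitem[Kel57]{Kel57} J.~B.~Keller. On solutions of $\Delta u=f(u)$. \emph{Comm. Pure Appl. Math.} 10 (1957).

\bibitem[LB20]{LB20} K.~Le~Balc'h. Global null-controllability and nonnegative-controllability of slightly superlinear heat equations. \emph{J. Math. Pures Appl.} 135 (2020). arXiv:1810.12232.

\bibitem[LB26]{LB26} K.~Le~Balc'h. Small-time global null-controllability of slightly superlinear heat equations beyond the $3/2$-barrier. arXiv:2612.28706.

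\bibitem[LW26]{LW26} Q.~L\"u and Y.~Wang. Small-time global exact controllability to trajectories for the one-dimensional cubic heat equation. arXiv:2612.36364.

\bibitem[Mar14]{Mar14} F.~Marbach. Small time global null controllability for a viscous Burgers' equation despite the presence of a boundary layer. \emph{J. Math. Pures Appl.} 102 (2014).

\bibitem[Ner21]{Ner21} V.~Nersesyan. Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension. \emph{Math. Control Relat. Fields} 11 (2021).

\bibitem[Nul26]{Crit26} Null controllability of the semilinear heat equation at the critical logarithmic growth. Preprint, arXiv:2612.49259.

\bibitem[Oli26]{Oli26} G.~Olive. Compactness-uniqueness method for null controllability. arXiv:2611.14790.

\bibitem[Oss57]{Oss57} R.~Osserman. On the inequality $\Delta u\geq f(u)$. \emph{Pacific J. Math.} 7 (1957).

\bibitem[Rob23]{Rob23} R.~Robin. Small-time global null controllability of generalized Burgers' equations. \emph{ESAIM Control Optim. Calc. Var.} 29 (2023).

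\end{thebibliography}}

\end{document}
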